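# On learning description logic concepts correctly in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract** Many classes of Boolean functions, decision trees among them, can be learned exactly in polynomial time from membership and equivalence queries. We show that every such algorithm extends to the description logic $\mathcal{ALCQ}$. The overhead is polynomial in the modal depth, the number bound and the number of kinds of objects that the target distinguishes at any one depth. The resulting concept has the least possible modal depth and number bound. As a consequence, simple layered granulations, which are sequences of decision trees that can express every $\mathcal{ALCQ}$ concept, are learnable in polynomial time. So are the inverse-free hypotheses of bisimulation-based concept learning whose breadth is logarithmic, for a fixed number bound. For such $\mathcal{ALCQ}$ concepts, a training system of polynomial size replaces the non-elementary universal interpretations of Divroodi et al. We also prove that, if one-way functions exist, simple layered granulations cease to be efficiently learnable when any one of inverse roles, local reflexivity, nominals or the universal role is added.

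**Keywords** Concept learning · Exact learning · Description logics · Granulation · Decision trees

## 1 Introduction

Every Boolean function can be learned from queries in time polynomial in the number of variables and the size of its smallest decision tree [8]. In this paper, we prove a theorem of this kind for description logics (DLs) with full negation and number restrictions.

Divroodi, Ha, Nguyen and Nguyen [11] showed that their MiMoD algorithm learns every concept of $\mathcal{ALC}$, and of several extensions, from a sufficiently good training system. Their training system realizes every satisfiable concept up to a given modal depth. Its size is therefore a tower of exponentials, however simple the target is. They proposed learnability using queries as future work.

We ask when correct learning is possible *efficiently*, and consider two settings:

- *Learning from queries.* The learner asks membership and equivalence queries and must identify the target up to equivalence.
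- *Learning from a training system.* The learner receives a finite interpretation together with the extension of the target in it, as in [11].

Polynomial time in the length of the target is out of reach, because under cryptographic assumptions it is impossible already for Boolean formulas [4]. As in the propositional case, we therefore look for a representation that is expressively complete and can be learned in time polynomial in its size.

### 1.1 Related work on learning Boolean functions and automata

Angluin [1, 2] introduced exact learning and showed that regular languages are learnable in time polynomial in their Myhill–Nerode index. Polynomial-time algorithms are also known for Horn formulas [3], for functions with a small DNF and a small CNF [8], and for functions whose Hankel matrix has small rank [6].

Sakakibara [23] and Drewes and Högberg [12] extended Angluin's method to ranked trees. Our treatment of counterexamples follows this line of work. Van Heerdt et al. [19] cover unordered trees, but their transition tables range over sets of states and are exponential in the number of states. Argyros and D'Antoni [5] learn symbolic word automata by running auxiliary learners for the transitions. We borrow that idea.

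### 1.2 Related work on learning in description logics

Positive results on exact learning are known for CLASSIC [13], for lightweight ontologies [20], and for $\mathcal{EL}$ and $\mathcal{ELI}$ concepts [9, 14]. None of these languages is closed under the Boolean operations. Ten Cate et al. [10] study which fragments of $\mathcal{ALCQI}$ are characterized by finitely many examples, and [7] surveys learnability of modal fragments. For expressive DLs, bounded fitting [15] needs only polynomially many examples, but it solves NP-complete problems along the way.

Bisimulation-based learning [11, 21, 24] builds a concept by repeatedly splitting the blocks of a partition. We call the resulting structure a *granulation*. The *layered granulations* defined below are a restricted form of the iterated decision trees of Pluska et al. [22]. We know of no earlier polynomial-time exact learning theorem for either representation.

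### 1.3 Our contributions

1. Every polynomial-time propositional query learner lifts to $\mathcal{ALCQ}$ (Theorem 5.2). Counterexamples may be cyclic, and the learner is told neither the modal depth nor the number bound.
2. Simple layered granulations express all of $\mathcal{ALCQ}$ and are learnable in polynomial time (Theorem 6.1). The inverse-free granulations of [11] are learnable with an overhead that depends on a parameter called breadth (Corollary 6.2). For comparison, Proposition 7.2 of [11] fixes the modal depth and the lengths of all conjunctions and disjunctions.
3. For the $\mathcal{ALCQ}$ concepts covered by these results, training systems of polynomial size suffice, and they remain sufficient when disjoint data are added (Theorem 6.4).
4. If one-way functions exist, number restrictions are the only one of five standard DL features under which simple layered granulations remain efficiently learnable (Corollary 7.2).

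We do not settle the complexity of learning *all* granulations. Our bounds are exponential in the breadth, and our result for granulations with inverse roles (Theorem 6.5) is polynomial only for a fixed modal depth.

### 1.4 The structure of this paper

Section 2 fixes notation, and Sect. 3 defines granulations. Section 4 introduces indiscernibility relative to a concept. Section 5 gives the learning algorithm, and Sect. 6 derives the positive results. Section 7 contains the negative results, and Sect. 8 concludes.

## 2 Notation and semantics

A signature $\Sigma$ consists of concept names $A_1,\dots,A_n$ and a finite set $\Sigma_R$ of role names. Concepts of $\mathcal{ALCQ}$ are built from $\top$ and concept names using $\neg$, $\sqcap$ and $\geq h\,r.D$, where $h\ge1$. The last concept holds at elements with at least $h$ $r$-successors in the *filler* $D$. We use $\bot$ and $\sqcup$ as usual and write $\exists r.D$ for $\geq 1\,r.D$.

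The *modal depth* of a concept is the nesting depth of its number restrictions. Its *number bound* is the largest $h$ in it, or 0 if there is none. The logic $\mathcal{ALC}$ allows only $h=1$, and the feature $Q$ allows any $h$. Numbers are written in unary. Concepts are stored with shared subconcepts, that is, as acyclic terminologies.

We also consider the features $I$ (inverse roles $r^-$), $\mathsf{Self}$ (the concept $\exists r.\mathsf{Self}$, true at elements with an $r$-loop), $O$ (nominals $\{a\}$) and $U$ (the role that relates all pairs of elements).

An *example* is a pair $e=(\mathcal I,x)$, where $\mathcal I$ is a finite interpretation and $x\in\Delta^{\mathcal I}$. Its size is the number of elements plus the number of facts. We put $C(e)=1$ if $x\in C^{\mathcal I}$, and $C(e)=0$ otherwise. By the finite model property, two $\mathcal{ALCQ}$ concepts are equivalent iff they agree on all examples.

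Let $\alpha\in\{0,1\}^n$, and let $M$ be a finite multiset of pairs $(r,e)$ of a role name and an example. The example $\langle\alpha,M\rangle$ consists of a separate copy of $e$ for each member $(r,e)$ of $M$, together with a new distinguished element. This element satisfies $A_i$ iff $\alpha_i=1$, and it has an $r$-edge to the distinguished element of the copy made for $(r,e)$.

For $y\in\Delta^{\mathcal I}$, let $\alpha(y)$ be the vector of values of $A_1,\dots,A_n$ at $y$. Let $M(y)$ consist of the pairs $(r,(\mathcal I,y'))$ with $(y,y')\in r^{\mathcal I}$.

**Lemma 2.1** *The examples $(\mathcal I,y)$ and $\langle\alpha(y),M(y)\rangle$ satisfy the same $\mathcal{ALCQ}$ concepts.*

*Proof* The value of an $\mathcal{ALCQ}$ concept at an element depends only on the part reachable from it. Hence the two examples agree on all concept names and all number restrictions, and so on their Boolean combinations. □

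A *membership query* asks for $C(e)$, where $C$ is the target. An *equivalence query* submits a hypothesis $H$ and receives either "yes" or an example $e$ with $H(e)\ne C(e)$. Throughout, $m$ is the size of the largest counterexample received so far, and time bounds hold at every moment of a run. A polynomial-time algorithm in this model yields a polynomial-time PAC algorithm with membership queries [2].

The *Hankel matrix* of a function $\varphi:\Gamma^*\to\mathbb F_2$ has the entry $\varphi(uv)$ in row $u$ and column $v$. We use the following result.

**Theorem 2.2** (Beimel et al. [6]) *There is a deterministic algorithm that learns any $\varphi:\Gamma^*\to\mathbb F_2$ of finite Hankel rank $\rho$ from membership and equivalence queries. Its hypotheses are multiplicity automata. Its running time is polynomial in $\rho$, $|\Gamma|$ and the length of the longest counterexample.*

## 3 Granulations

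A *granulation* is built from a single block whose concept is $\top$. In each step, we choose a block $v$ that has not been split and a *selector* $D$. We then split $v$ into two blocks with the concepts $C_v\sqcap D$ and $C_v\sqcap\neg D$. As far as the logic allows, a selector is a concept name, $\exists r.\mathsf{Self}$, or $\geq h\,R.C_u$, where $R$ is a role or an inverse role and $u$ is a block that already exists.

The blocks form a binary tree, whose leaves are the *final* blocks. The granulation defines the union of the concepts of some designated final blocks. Its *size* is the number of final blocks. A run of MiMoD on a training system with $s$ elements produces a granulation of size at most $s$.

The selectors and negated selectors along a branch are its *literals*. A literal is *wide* if both of the following hold:

- it is a possibly negated restriction $\geq h\,R.C_u$ with $u$ not final;
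- it is not of the form $\neg\exists R.C_u$.

The *breadth* is the largest number of wide literals on a branch.

We also need a variant that works in rounds and may merge blocks. A *layered granulation* is a sequence $T_0,\dots,T_d$ of binary decision trees whose leaves carry *colours*. Different leaves may carry the same colour. A test of $T_l$ is either a concept name or, if $l\ge1$, an expression $\geq h\,r.X$, where $X$ is a set of colours.

The colour $\mathrm{col}_l(x)$ of an element $x$ is found by evaluating $T_l$ at $x$. Here $\geq h\,r.X$ holds if $x$ has at least $h$ $r$-successors $y$ with $\mathrm{col}_{l-1}(y)\in X$. The defined concept consists of the elements whose colour in round $d$ belongs to a designated set. It is an $\mathcal{ALCQ}$ concept of modal depth at most $d$.

The *size* of a layered granulation is its total number of leaves. A possibly negated test $\geq h\,r.X$ is *wide* if $|X|\ge2$ and the literal is not $\neg\exists r.X$. Breadth is defined as before. The layered granulation is *simple* if every $X$ is a singleton, in which case its breadth is 0.

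*Example 3.1* Let $D_0=A$ and $D_{l+1}=(\geq2\,r.D_l)\sqcap\neg\exists r.\neg D_l$. Then $D_d$ has a simple layered granulation with two colours and size $3d+2$. On the other hand, there are $t_d$ pairwise disjoint satisfiable $\mathcal{ALC}$ concepts of depth at most $d$ over $\{A,r\}$, where $t_0=2$ and $t_{l+1}=2^{t_l+1}$. The universal interpretation used in [11] for learning $D_d$ thus has at least $t_d$ elements. □

**Lemma 3.2** *Every $\mathcal{ALCQ}$ concept is defined by a simple layered granulation.*

*Proof* Let the concept have modal depth $d$ and number bound $k$. Let $T_l$ perform all available singleton tests with $h\le k$, and give its leaves distinct colours. By induction, $\mathrm{col}_l(x)$ determines the value at $x$ of every concept with modal depth at most $l$ and number bound at most $k$. Take $l=d$. □

**Lemma 3.3** *Every $\mathcal{ALCQ}$ granulation of size $s$ and breadth $b$ is equivalent to a layered granulation of size at most $s^2$ and breadth at most $b$ that uses no larger numbers.*

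*Proof* The colours are the final blocks. Let $X_u$ be the set of final blocks at or below $u$. For $1\le l\le s-1$, let $T_l$ be the tree of the granulation with each filler $C_u$ replaced by $X_u$. Obtain $T_0$ by replacing each node that tests a number restriction by its negative subtree.

We claim that if $C_v$ has modal depth at most $l$, then $\mathrm{col}_l(x)\in X_v$ iff $x$ satisfies $C_v$. For $l=0$, no selector above $v$ is a number restriction. For $l>0$, the fillers above $v$ have depth at most $l-1$, so by induction the corresponding tests are evaluated correctly. This proves the claim.

There are $s-1$ splits, so every $C_v$ has depth at most $s-1$. Hence the last round computes the final block of each element. □

## 4 Indiscernibility relative to a concept

Bounded bisimilarity [11] separates two objects whenever *some* concept of bounded depth does. We separate them only when the target does.

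Fix an $\mathcal{ALCQ}$ concept $C$. Let $d(C)$ be the least modal depth and $k(C)$ the least number bound among the concepts equivalent to $C$.

A *context of depth $j$* is a sequence of $j$ triples $(\alpha,M,r)$. The empty context $\varepsilon$ and longer contexts act on examples by

$$\varepsilon[e]=e,\qquad (w\cdot(\alpha,M,r))[e]=w[\langle\alpha,M+(r,e)\rangle].$$

Write $e\equiv_j e'$ if $C(w[e])=C(w[e'])$ for every context $w$ of depth $j$. The *index* of $C$ is the largest number of classes of any $\equiv_j$.

**Lemma 4.1** *Let $w$ be a context of depth $j$.*

1. *Examples that satisfy the same $\mathcal{ALCQ}$ concepts are $\equiv_j$-equivalent.*
2. *If $j>d(C)$, then $\equiv_j$ has one class. If $j\ge d(C)$, then $C(w[\langle\alpha,M\rangle])$ does not depend on $M$.*
3. *For $\kappa\ge k(C)$, the value $C(w[\langle\alpha,M\rangle])$ does not change when the multiplicities in $M$ are truncated at $\kappa$.*
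4. *If $e\equiv_{j+1}e'$, then $\langle\alpha,M+(r,e)\rangle\equiv_j\langle\alpha,M+(r,e')\rangle$.*

*Proof* Given a concept $D$ and a triple $(\alpha,M,r)$, we construct a concept that defines the map $e\mapsto D(\langle\alpha,M+(r,e)\rangle)$. Replace the concept names outside all restrictions by their values in $\alpha$. For each outermost restriction $\geq h\,r'.D'$, let $c$ be the number of members $(r',e')$ of $M$ with $D'(e')=1$. Replace the restriction by $\top$ if $c\ge h$, by $D'$ if $c=h-1$ and $r'=r$, and by $\bot$ otherwise.

This does not increase the number bound. It decreases a positive modal depth, and it turns a concept of depth 0 into a constant.

Now start from any concept equivalent to $C$, of depth $d$ and number bound $k$, and iterate along $w$. The map $e\mapsto C(w[e])$ is then defined by a concept with number bound at most $k$. This concept has depth at most $d-j$ if $j\le d$, and it is constant if $j>d$. Assertions 1–3 follow. Assertion 4 follows from the definition of contexts. □

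Let $w$ have depth $j$, let $E$ be a list of pairwise $\equiv_{j+1}$-inequivalent examples, and let $0\le\kappa\le k(C)$. For a vector $z$ indexed by $\Sigma_R\times E$, let $M_z$ contain $z_{r,e}$ copies of $(r,e)$. The function

$$g_{w,E,\kappa}(\alpha,z)=C(w[\langle\alpha,M_z\rangle]),\qquad \alpha\in\{0,1\}^n,\quad z\in\{0,\dots,\kappa\}^{\Sigma_R\times E},$$

is a *local function* of $C$. For $\kappa=1$ it is an ordinary Boolean function.

Dividing the variables of a function into two groups turns the function into a matrix. Its *cut rank* is the largest rank over $\mathbb F_2$ of such a matrix.

**Lemma 4.2** *Let $C$ be defined by a layered granulation of size $s$ and breadth $b$ with numbers at most $k$. Then $C$ has index at most $s$, and all its local functions have cut rank at most $s(k+1)^b$.*

*Proof* Let the trees be $T_0,\dots,T_d$, and let $w$ have depth $j$. If $j>d$, then $C(w[e])$ does not depend on $e$, so assume $j\le d$. Then $C(w[e])$ is determined by $w$ and $\mathrm{col}_{d-j}(e)$. Examples with the same colour in round $d-j$ are therefore $\equiv_j$-equivalent, which bounds the index.

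It also follows that $g_{w,E,\kappa}$ is the sum of the indicator functions of some branches of $T_{d-j}$. Each indicator is the product of the indicators of its literals. For $j<d$, the test $\geq h\,r.X$ reads

$$\sum\{z_{r,e}\mid e\in E,\ \mathrm{col}_{d-j-1}(e)\in X\}\ \ge\ h.$$

The members of $E$ are inequivalent, so they have distinct colours in round $d-j-1$. Consequently, a singleton test involves at most one variable.

Fix a division of the variables into two groups. A literal that involves at most one variable has rank at most 1. So does $\neg\exists r.X$, which says that certain variables are all zero. Any other literal is wide. It compares $p+q$ with $h$, where $p$ depends on the first group and $q$ on the second. Its rows depend only on $\min(p,h)$, so its rank is at most $k+1$.

Rank is subadditive, and it is submultiplicative under entrywise products. The bound follows. □

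## 5 A learning algorithm using queries

A *size measure* $\sigma$ assigns a natural number or $\infty$ to each function $g:\{0,1\}^n\times\{0,\dots,\kappa\}^p\to\{0,1\}$. A *local learner* for $\sigma$ is a deterministic algorithm $L$ that, given $n,p,\kappa$, learns $g$ from membership and equivalence queries in time polynomial in $n,p,\kappa$ and $\sigma(g)$. Its hypotheses are Boolean circuits over the bits $\alpha_i$ and $[z_i\ge h]$, where $1\le h\le\kappa$. We assume that it stops only after the answer "yes".

For $\kappa\le1$, which suffices for $\mathcal{ALC}$, the algorithms of [3, 8] are local learners. Theorem 2.2 gives a local learner for cut rank and any $\kappa$. Indeed, regard $g$ as a function on words that is zero outside its domain. Its Hankel rank is at most $n+p+1$ times its cut rank, and a multiplicity automaton on words of a fixed length can be compiled into a circuit in polynomial time.

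We now describe the GbQ (granulation by queries) algorithm, which takes $L$ as a parameter. For each depth $j$, it maintains a set $W_j$ of contexts of depth $j$, a list $E_j$ of examples and a number $\kappa_j$. Initially $W_0=\{\varepsilon\}$, all the other sets and lists are empty, and every $\kappa_j$ is 0. Define

$$\mathrm{row}_j(e)=(C(w[e]))_{w\in W_j}.$$

For each $w\in W_j$, a copy $L_w$ of $L$ learns $g_w=g_{w,E_{j+1},\kappa_j}$. Each of its membership queries is answered by one membership query to $C$. The copy is suspended whenever it submits a hypothesis $h_w$.

From these hypotheses we define concepts by downward induction on $j$:

- For $w\in W_j$, the concept $H_w$ is the circuit $h_w$ with $\alpha_i$ replaced by $A_i$ and $[z_{r,e}\ge h]$ replaced by $\geq h\,r.K_{j+1,e}$.
- For $e\in E_j$, the concept $K_{j,e}$ is the conjunction, over $w\in W_j$, of $H_w$ if $C(w[e])=1$ and of $\neg H_w$ otherwise. The empty conjunction is $\top$.

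To *restart* means to start all copies $L_w$ afresh, keeping $W_j,E_j,\kappa_j$, and to go to Step 1. The algorithm proceeds as follows.

1. Run all copies until they are suspended. Ask the equivalence query $H_\varepsilon$. If the answer is "yes", return $H_\varepsilon$.
2. Let $(\mathcal I,x)$ be the counterexample. Using membership queries, find the largest $j$ for which there are $w\in W_j$ and $y\in\Delta^{\mathcal I}$ with $H_w(\mathcal I,y)\ne C(w[(\mathcal I,y)])$. Fix such $w$ and $y$. Put $\alpha=\alpha(y)$ and $M=M(y)$.
3. If $M$ has a member $(r,e)$ such that no member of $E_{j+1}$ has the row $\mathrm{row}_{j+1}(e)$, add $e$ to $E_{j+1}$ and restart.
4. Replace the members $(r,e)$ of $M$, one at a time, by $(r,\hat e)$, where $\hat e\in E_{j+1}$ has the same row as $e$. If the value $C(w[\langle\alpha,\cdot\rangle])$ changes in passing from $M'+(r,e)$ to $M'+(r,\hat e)$, add $w\cdot(\alpha,M',r)$ to $W_{j+1}$, add $e$ to $E_{j+1}$, and restart.
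5. The multiset now has the form $M_z$. Let $z'$ be $z$ truncated at $\kappa_j$. If $C(w[\langle\alpha,M_z\rangle])\ne C(w[\langle\alpha,M_{z'}\rangle])$, increase $\kappa_j$ by 1 and restart.
6. Give $(\alpha,z')$ to $L_w$ as a counterexample, and go to Step 1.

Step 2 always succeeds, since $j=0$ and $y=x$ qualify. All choices are resolved in a fixed deterministic way.

*Example 5.1* Let $C=\exists r.A$, and suppose that $L$ first guesses the constant 0. A counterexample with one successor, which lies in $A$, puts that successor into $E_1$. Returned again, it raises $\kappa_0$ to 1. The copy $L_\varepsilon$ can then reach the hypothesis $\exists r.\top$. A counterexample whose only successor is outside $A$ triggers Step 4, which creates a context $w\in W_1$. Once $L_w$ has learned $A$ and $L_\varepsilon$ has learned its new local function, the hypothesis is equivalent to $C$. □

**Theorem 5.2** *Let $L$ be a local learner for $\sigma$. Let $C$ be an $\mathcal{ALCQ}$ concept of index at most $N$ such that $\sigma(g)\le S$ for all its local functions $g$. Then GbQ learns $C$ in time polynomial in $N,S,d(C),k(C),|\Sigma|$ and $m$. Each of its hypotheses has modal depth at most $d(C)$ and number bound at most $k(C)$.*

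*Proof* Write $d=d(C)$ and $k=k(C)$.

*The number of restarts.* The members of each $E_j$ always have distinct rows. Step 3 clearly preserves this. In Step 4, the new context separates $e$ from $\hat e$, and the old contexts separate $e$ from the other members. Hence the members of $E_j$ are pairwise $\equiv_j$-inequivalent, and $|E_j|\le N$.

Each new context comes with a new example, so $|W_j|\le N$. A context added to $W_j$ separates two examples, so $W_j$ is empty for $j>d$ by Lemma 4.1(2). Thus Steps 3 and 4 cause at most $(d+1)N$ restarts.

By Lemma 4.1(2,3), Step 5 increases $\kappa_j$ only when $j<d$ and $\kappa_j<k$. It therefore causes at most $dk$ restarts. In particular, every $g_w$ is a local function of $C$. Moreover, $\kappa_d=0$, and downward induction shows that $H_w$ has modal depth at most $d-j$ for $w\in W_j$. This proves the last assertion of the theorem.

*Correctness of Step 6.* By the maximality of $j$, we have $H_{w'}(\mathcal I,y')=C(w'[(\mathcal I,y')])$ for all $w'\in W_{j+1}$ and all $y'\in\Delta^{\mathcal I}$. Hence $y'$ satisfies $K_{j+1,\hat e}$ iff $(\mathcal I,y')$ has the same row as $\hat e$. It follows that $y$ has exactly $z_{r,\hat e}$ $r$-successors in $K_{j+1,\hat e}$. Since $h_w$ uses only thresholds up to $\kappa_j$,

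$$H_w(\mathcal I,y)=h_w(\alpha,z').$$

Lemmas 2.1 and 4.1(1), together with the fact that Steps 4 and 5 did not restart, give

$$C(w[(\mathcal I,y)])=C(w[\langle\alpha,M\rangle])=C(w[\langle\alpha,M_z\rangle])=g_w(\alpha,z').$$

The two left-hand sides differ by Step 2. So $(\alpha,z')$ is a valid counterexample for $L_w$.

*Running time.* Between two restarts there are at most $(d+1)N$ copies of $L$. Each has a fixed target of size at most $S$ and receives only valid answers, so it runs for polynomially many steps. Every iteration that neither stops nor restarts advances one copy. The number of iterations is thus polynomial.

Every stored example is a counterexample with a possibly different distinguished element, and so has size at most $m$. Every stored context has at most $d$ triples, each containing at most $m$ such examples. Hence all membership queries have polynomial size. With shared subconcepts, so do all hypotheses. □

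## 6 Efficient learnability in description logics

**Theorem 6.1** *Layered granulations of size $s$ and breadth $b$ with numbers at most $k$ are exactly learnable in time polynomial in $s,k,(k+1)^b,|\Sigma|$ and $m$. In particular, every $\mathcal{ALCQ}$ concept is learnable in time polynomial in $|\Sigma|$, $m$, and the size and number bound of any simple layered granulation that defines it. The output has the least possible modal depth and number bound.*

*Proof* Use the local learner for cut rank in Theorem 5.2. By Lemma 4.2, we can take $N=s$ and $S=s(k+1)^b$. Furthermore, $d(C)<s$ and $k(C)\le k$. □

Without role names, this is the learnability of decision trees. If the target is in $\mathcal{ALC}$, so are all hypotheses.

**Corollary 6.2** *Granulations over $\mathcal{ALC}$ with any of the features $Q$ and $\mathsf{Self}$ are exactly learnable in time polynomial in $s,k,(k+1)^b,|\Sigma|$ and $m$, where $s$, $k$ and $b$ are their size, number bound and breadth. With $\mathsf{Self}$, the hypotheses may use numbers up to $k+1$.*

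*Proof* Without $\mathsf{Self}$, combine Lemma 3.3 with Theorem 6.1.

With $\mathsf{Self}$, let $e^\circ$ result from $e$ by deleting all loops and marking the elements that had an $r$-loop with a new concept name $S_r$. We modify the construction of Lemma 3.3. Replace $\exists r.\mathsf{Self}$ by $S_r$. Now consider a selector $\geq h\,r.C_u$ that splits a block $v$.

- If $u$ is neither $v$ nor an ancestor of $v$, then $C_u$ and $C_v$ are disjoint. A loop at an element of $C_v$ does not contribute to the count, and we keep the test $\geq h\,r.X_u$.
- Otherwise $C_v$ implies $C_u$, and a loop contributes exactly 1. We add the truth value of $S_r$ to the count before comparing it with $h$.

The modified tests are expressible in $\mathcal{ALCQ}$. The induction of Lemma 3.3 gives a concept $C^\circ$ with $C^\circ(e^\circ)=C(e)$. A modified test still compares a sum of variables with $h$, and its block $u$ is not final. So the proof of Lemma 4.2 applies with the same $b$.

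Run GbQ on $C^\circ$, replacing each counterexample $e$ by $e^\circ$. All its membership queries are loop-free, so they have the form $e^\circ$ and can be answered. Translate each hypothesis recursively by $D\mapsto D'$, where $S_r$ becomes $\exists r.\mathsf{Self}$ and $\geq h\,r.D$ becomes

$$(\geq (h+1)\,r.D')\ \sqcup\ \big((\geq h\,r.D')\sqcap\neg(\exists r.\mathsf{Self}\sqcap D')\big).$$

Then $D'(e)=D(e^\circ)$, so all counterexamples passed to GbQ are valid. □

We turn to training systems. In the next two statements, $L,C,N,S$ are as in Theorem 5.2, $d=d(C)$ and $k=\max(k(C),1)$.

**Lemma 6.3** *Every incorrect hypothesis $H$ of GbQ has a counterexample with at most $k(d+1)(N+1)^2$ elements.*

*Proof* The *0-profile* of an example $e$ is $(C(e),H(e))$. For $1\le j\le d$, its *$j$-profile* records its $\equiv_j$-class and which, if any, of the pairwise disjoint concepts $K_{j,\hat e}$ it satisfies. For each $j$ there are at most $(N+1)^2$ profiles.

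By Lemma 4.1 and the definition of $H_w$, the $d$-profile of $\langle\alpha,M\rangle$ depends only on $\alpha$. For $j<d$, its $j$-profile depends only on $\alpha$ and on the number, truncated at $k$, of members of $M$ with each role name and each $(j+1)$-profile.

We build one interpretation, going from $j=d$ down to $j=0$. For each realized $j$-profile, choose an example $\langle\alpha,M\rangle$ that has it, which is possible by Lemma 2.1. Create $k$ elements with the concept names given by $\alpha$. If $j<d$, give each of them the required truncated numbers of successors among the elements created for the $(j+1)$-profiles.

By induction and Lemma 2.1, each element has the profile for which it was created. Some realized 0-profile has different components, and its elements are counterexamples. □

The next proof uses the idea of Goldman and Mathias [16] of simulating a query learner on given data.

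**Theorem 6.4** *There is a polynomial-time algorithm, depending only on $L$, with the following property. For every $C$ as above, there is an interpretation $\mathcal I_C$ of size polynomial in $N,S,d,k,|\Sigma|$ such that the algorithm returns a concept equivalent to $C$ on input $(\mathcal J,C^{\mathcal J})$, whenever $\mathcal J$ is $\mathcal I_C$ or its disjoint union with any finite interpretation.*

*Proof* We first give each example a canonical code by colour refinement. Restrict the example to the part reachable from its distinguished element. Number the occurring vectors $\alpha(y)$ lexicographically, and use these numbers as initial classes. Then repeatedly number the occurring tuples that consist of an element's class and its numbers of $r$-successors in each class, for all $r$. Stop when the partition is stable. The code lists the class of the distinguished element and, for each class, its concept names and successor counts in unary.

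To decode, create for each class as many elements as the largest count, and at least one, and connect them according to the counts. Both operations take polynomial time. By induction on concepts, the decoded example satisfies the same $\mathcal{ALCQ}$ concepts as the original. By induction on the refinement rounds, it has the same code.

Consider the run of GbQ in which every incorrect hypothesis is answered by decoding the least code of a counterexample. Codes are ordered first by length and then lexicographically. By Lemma 6.3, these counterexamples have polynomial size. By Theorem 5.2, the run has polynomial length $t$. Let $\mathcal I_C$ be the disjoint union of all membership queries and counterexamples of this run, padded with $t$ isolated elements.

On input $(\mathcal J,C^{\mathcal J})$, simulate GbQ for at most $|\Delta^{\mathcal J}|$ steps. Answer a membership query by looking up an element of $\mathcal J$ with the same code. Answer an equivalence query by decoding the least code of a misclassified element, or by "yes" if there is none. Return $\bot$ if a lookup fails or the time runs out.

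If $\mathcal J$ is as in the statement, the simulation reproduces the run above. Indeed, each membership query of that run is present in $\mathcal J$, and so is each counterexample with the globally least code. □

Together with Lemma 4.2, this gives the concept $D_d$ of Example 3.1 a training system of size polynomial in $d$.

For inverse roles, we obtain a weaker result by a different argument.

**Theorem 6.5** *Fix $d\ge1$. Consider granulations of size $s$ over $\mathcal{ALC}$ with any of the features $I,Q,\mathsf{Self}$, with modal depth at most $d$ and numbers at most $k$. Suppose that each branch has at most $b$ possibly negated number restrictions other than those of the form $\neg\exists R.C_u$. These granulations are learnable in time polynomial in $s,(k+1)^b,|\Sigma|$ and $m$, with polynomial-time programs as hypotheses.*

*Proof* Unravel an example to depth $d$. The nodes are the walks from the distinguished element that follow non-loop edges in either direction and never go straight back along the same edge. Each node inherits the concept names and loops of its endpoint. For every role $R$, the $R$-neighbours of a node of depth less than $d$ correspond bijectively to those of its endpoint. So unravelling preserves the target $C$.

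Encode a node by an opening bracket that names the role leading to it, the bits for its concept names and loops, the encodings of its children, and a closing bracket. Let $\varphi$ be the value of $C$ on words that encode trees of depth at most $d$, and 0 on other words. Encodings of unravellings have length $(m+|\Sigma|)^{O(d)}$. By Theorem 2.2, it suffices to bound the Hankel rank of $\varphi$.

Let $\pi$ assign final blocks to nodes. Call a node $y$ *consistent* if it satisfies the literals on the branch of $\pi(y)$ when each filler $C_u$ is read as $\pi^{-1}(X_u)$. Every assignment on a set $P$ has a unique extension under which all nodes outside $P$ are consistent. To see this, process the splits in their order of creation. At each split, the required fillers are already determined. Nodes in $P$ follow their prescribed branches, and consistency forces the choice for all other nodes. For $P=\emptyset$, this gives the true partition.

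Group the proper nonempty prefixes of encodings by the number of open brackets and the number of bits read for the innermost open node. There are $O(d|\Sigma|)$ groups, and prefixes in one group have the same completions. The remaining rows of the Hankel matrix contribute rank at most 2.

Fix a group, and let $P$ be the path of at most $d+1$ open nodes. For exactly one assignment $\beta$ on $P$, the extension of $\beta$ makes the nodes of $P$ consistent too. Thus $\varphi$ is the sum, over all $\beta$ that give the root a designated block, of the indicator that all nodes of $P$ are consistent.

Every subtree hanging from $P$ lies wholly in the prefix or wholly in the suffix. The extension on that subtree depends only on the subtree and on $\beta$. For fixed $\beta$, a literal at a node of $P$ therefore either reads one bit or compares with $h$ the sum of a prefix count and a suffix count. As in Lemma 4.2, the group contributes rank at most $(s(k+1)^b)^{d+1}$. □

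## 7 On the limits of efficient learning

Simple layered granulations can be extended with the features $I$, $\mathsf{Self}$, $O$ and $U$. We allow, respectively, the tests $\exists r^-.\{q\}$, $\exists r.\mathsf{Self}$, $\{a\}$ and $\exists U.\{q\}$, where $q$ is a colour of the previous round and $a$ is an individual name.

**Theorem 7.1** *Assume that one-way functions exist. Then simple layered granulations over $\mathcal{ALC}$ with any one of the features $I,\mathsf{Self},O,U$ are not PAC learnable with membership queries in polynomial time. This holds for one role name and any polynomial-time evaluable hypotheses.*

*Proof* We use the connection between pseudorandomness and learning observed in [17, 25]. By [17, 18], there is a polynomial-time computable family $F_K:\{0,1\}^n\to\{0,1\}$ that, for a random key $K$, no polynomial-time algorithm with oracle access can distinguish from a random function.

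Take a layered circuit of polynomial size for $F_K$. Layer 1 has one gate for each input variable and one for each key bit. Every later gate is a binary function of gates in the preceding layer. Only the values of the key gates depend on $K$. For each gate $g$, introduce a concept name $B_g$ in addition to $A_1,\dots,A_n$. Here $\alpha(y)$ refers to the $A_i$ only.

*The features $I$, $\mathsf{Self}$ and $U$.* The *neighbours* of an element are its $r$-successors and $r$-predecessors for $I$, its $r$-successors for $\mathsf{Self}$, and all elements for $U$.

An element gets the colour *bad* whenever a neighbour was bad in the previous round. For $\mathsf{Self}$, an element without an $r$-loop is bad in every round. If these rules do not apply, an element $y$ is coloured as follows.

- In round 0, its colour is the bit $A_1(y)$.
- In round $i$, where $1\le i\le n$, it is bad if a neighbour had the colour $1-A_i(y)$. Otherwise its colour is $A_{i+1}(y)$, with $A_{n+1}(y)=0$.
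- In round $n+l$, let $g$ be the first gate of layer $l$ with $y\in B_g$. If there is none, $y$ is *idle*. If $l=1$, its colour is $(g,v)$, where $v$ is the value of $g$ on input $\alpha(y)$. If $l>1$, take for each argument $g'$ of $g$ the least $v'$ such that an $r$-successor had the colour $(g',v')$. If some argument has no such value, $y$ is idle. Otherwise its colour is $(g,v)$, where $v$ is computed from these values.

The designated colour is (output gate, 1). The size of each tree is linear in the number of gates, and all tests on colours are singleton tests. Let $C_K$ be the defined concept.

Suppose that an $r$-edge from $y$ to $z$ has $A_i(y)\ne A_i(z)$. In round $i-1$, the element $z$ is bad or has the colour $1-A_i(y)$. So $y$ is bad in round $i$. We claim that it stays bad.

- For $U$, the element $y$ is its own neighbour.
- For $\mathsf{Self}$, it is its own neighbour or has no loop.
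- For $I$, the element $z$ is also bad in round $i$, and each of the two keeps the other bad.

Hence an element with a colour $(g,v)$ has the same vector $\alpha$ as all its $r$-successors. By induction on the layers, $v$ is the value of $g$ on that vector.

Whether an element is bad, idle or assigned to a given gate does not depend on $K$. Given an example $e$, we can therefore decide in polynomial time, without the key, whether its distinguished element is finally assigned to the output gate. If not, then $C_K(e)=0$. If so, then $C_K(e)=F_K(x)$, where $x$ is the vector $\alpha$ of that element.

*The feature $O$.* Omit the rounds $0,\dots,n$ and the colour bad, and replace $B_g$ by a nominal $\{a_g\}$. Only $a_g$ can receive a colour $(g,v)$. The same conclusion then holds, with $x_i$ the value of $A_i$ at the individual for the $i$th input gate.

*The reduction.* For $x\in\{0,1\}^n$, let $e_x$ have the gates as elements, with the output gate distinguished. Every element has $\alpha=x$, an $r$-loop and $r$-edges to its arguments. Put $B_g=\{g\}$ and $a_g=g$. Then $C_K(e_x)=F_K(x)$.

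With an oracle for $F_K$, we can thus answer every membership query and label $e_x$ for uniformly random $x$. Run the supposed PAC learner with error and failure probability $1/10$, stopping it at its time bound. Its hypothesis predicts the oracle at a fresh random $x$ with probability at least $4/5$. If the oracle is a random function, that probability is at most $1/2+o(1)$. This contradicts pseudorandomness. □

Theorems 6.1 and 7.1 give a complete classification.

**Corollary 7.2** *Assume that one-way functions exist, and let $\Phi\subseteq\{I,O,Q,\mathsf{Self},U\}$. Simple layered granulations over $\mathcal{ALC}$ with the features $\Phi$ are exactly learnable in polynomial time iff $\Phi\subseteq\{Q\}$.*

This is compatible with Corollary 6.2. In a granulation, the final block of an element determines all its earlier blocks. In a layered granulation, there may be exponentially many sequences of colours, and a loop lets an element consult its own previous colour.

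Our last result indicates why Theorem 6.1 restricts wide literals.

**Proposition 7.3** *If layered granulations with two trees, numbers at most 2 and unrestricted breadth are learnable in polynomial time, then CNF formulas are PAC learnable with membership queries in polynomial time.*

*Proof* Let $\psi$ be a CNF formula. Introduce a concept name for each literal. Let $T_0$ colour an element by the first such name that it satisfies, with an extra colour if there is none.

Let $T_1$ have a single accepting branch. For each variable $x_i$, this branch requires $\exists r.\{x_i,\bar x_i\}$ and $\neg(\geq2\,r.\{x_i,\bar x_i\})$. For each clause, viewed as a set $X$ of colours, it requires $\exists r.X$.

An example that violates a requirement of the first kind is rejected regardless of $\psi$. Any other example determines an assignment $x$ and has the value $\psi(x)$. Every assignment is represented by an example with one successor for each variable. Hence both random examples and membership queries can be simulated from those for $\psi$. □

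## 8 Concluding remarks

To learn an $\mathcal{ALCQ}$ concept correctly, one need not see all classes of bounded bisimilarity. It suffices to find the classes that the target itself distinguishes, and to solve propositional learning problems over them. This gives polynomial-time learning and polynomial-size training systems for an expressively complete representation of $\mathcal{ALCQ}$. If one-way functions exist, efficient learning of this representation does not extend to any of $I$, $\mathsf{Self}$, $O$ and $U$.

Two questions about the granulations of [11] remain open. The first is whether the dependence on breadth can be removed. By Theorem 5.2, it would suffice to learn decision trees whose tests are thresholds on sums over an unknown laminar family of sets of variables. The second is whether granulations with inverse roles can be learned in polynomial time when the modal depth is unbounded.
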